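# Continuous Weight Selection Costs Shallow Networks a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A network's weights are often produced by a procedure that is continuous in the target function, such as a hypernetwork or finitely many gradient steps. The dimension-free error bound $N^{-1/2}$ of Maurey, Jones and Barron for $N$ neurons carries no such continuity. We show that this bound cannot be attained continuously, and we find what replaces it. For widths between $d$ and any fixed power of the input dimension $d$, the optimal worst-case error of a continuous selection has order $\sqrt{d/N}$. The lower bound holds for every non-affine Lipschitz activation and puts no restriction on the size of the weights. It persists when neurons may be relabelled, split or merged. For ReLU networks with bounded weights, it also holds for Gaussian inputs. The matching upper bound is attained by a selection whose Lipschitz constant is polynomial in the width. As consequences, we obtain the optimal output width of a hypernetwork and a lower bound for gradient descent from any fixed initialization.

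## 1 Introduction

A standard explanation for the success of neural networks in high dimension is the lemma of Maurey [15], Jones [9] and Barron [1]. It says that any mixture of neurons of $L^2$-norm at most one lies within $N^{-1/2}$ of a network with $N$ neurons, whatever the dimension and the input distribution. The neurons are found by sampling or by greedy search, so nearby targets may receive unrelated weights. The survey [4] asks which network approximation rates survive when the weights must be chosen stably. This paper treats that question for the Maurey–Jones–Barron bound: *"How many neurons are needed if they must depend continuously on the target?"*

Our starting point is the idea of Kratsios and Bilokopytov [11]. They write a model as

$$\rho\circ F\circ\phi,$$

where $\phi$ is a feature map, $F$ ranges over a universal class, and $\rho$ is a fixed readout. The model is universal when $\phi$ is injective and continuous maps lift through $\rho$. We take $\rho$ to be the map that sends a list of weights to the function it computes. A continuous weight selection is then an approximate section of $\rho$. An Euler class prevents a section of accuracy $\epsilon$ below width $d/\epsilon^2$, up to constants. At that width, a nearly injective random feature map allows us to build one.

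Earlier results do not decide the question. Best approximants cannot be chosen continuously [10], and $\rho$ is not inverse stable [14], but neither fact limits the attainable rate. The sharp rates of [16] concern fixed $d$ and unconstrained selections. The stable methods of [2] use decoders that are not shallow networks.

The closest lower bounds come from the manifold widths of [5]. They are applied to shallow networks in [16], and they separate continuous from discontinuous selection for deep networks in [20]. These widths only count parameters. The proof of Theorem 3.5 shows that $O(d/\epsilon^2)$ continuous parameters suffice for a general decoder, which is as many as Maurey's network has. Manifold widths therefore cannot detect the gap proved here.

### Implication: The Maurey–Jones–Barron Lemma Has No Continuous Version

For ReLU and sigmoidal networks, accuracy $\epsilon$ requires width of order $\epsilon^{-2}$ in the worst case. Under continuity it requires width of order $d\epsilon^{-2}$. Both statements hold for small $\epsilon$ down to any fixed inverse power of $d$.

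### Implication: The Cost Is Not Caused by Labelling the Neurons

One might hope to avoid the obstruction by identifying networks that differ by a permutation, or by viewing a network as a measure on its neurons. Our lower bound covers both relaxations.

### Implication: Hypernetworks Must Output Wider Networks

A hypernetwork [8] maps a task to the weights of a second network. However large the hypernetwork is, the second network may need to be wider, by a factor of order $d$, than any single task requires. This width also suffices.

Section 2 fixes notation and recalls the tools we use. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Networks as Readout Maps

Let $\mu$ be a probability measure on $\mathbb R^d$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for Euclidean norms. We call $\mu$ *isotropic* if it has mean zero and identity covariance. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

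For an activation $\sigma$ and $\theta=(w,b)\in\mathbb R^{d+1}$, put $g_\theta(x)=\sigma(w\cdot x+b)$. For $0<R\le\infty$, the *variation class* is

$$K_R=\overline{\operatorname{conv}}\{\pm g_\theta:|\theta|\le R\}\subseteq L^2(\mu).$$

The readout of width $N$ is $\rho_N((a_i,\theta_i)_{i\le N})=\sum_i a_ig_{\theta_i}$. Let $P_{N,R}$ be the set of parameters with $\sum_i|a_i|\le1$ and $|\theta_i|\le R$. Define

$$E_N(\mu)=\inf_{\Psi:K_R\to P_{N,R}}\ \sup_{f\in K_R}\|f-\rho_N\Psi(f)\|,$$

and let $E_N^{\rm c}(\mu)$ be the same infimum over continuous $\Psi$. The Maurey–Jones–Barron lemma states that

$$E_N(\mu)\le N^{-1/2}\sup_{|\theta|\le R}\|g_\theta\|.\tag{1}$$

### 2.2 Continuity Without Labels

Our lower bounds apply to a larger class of methods.

**Definition 2.1 (Continuous Ridge Scheme).** A *continuous ridge scheme* of width $N$ on a topological space $\mathcal X$ assigns to each $\xi\in\mathcal X$:

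1. a finite non-negative measure $\pi_\xi$ supported on at most $N$ points of $\mathbb R^d$, such that $\xi\mapsto\int h\,d\pi_\xi$ is continuous for every bounded continuous $h$;
2. a function $A_\xi(x)=\sum_{w\in\operatorname{supp}\pi_\xi}\psi_{\xi,w}(w\cdot x)$, each of whose terms lies in $L^2(\mu)$.

The profiles $\psi_{\xi,w}$ are arbitrary, and they need not depend continuously on $\xi$. Continuous network weights give a scheme with $\pi_\xi=\sum_i\delta_{w_i(\xi)}$. So do weights that are continuous only up to permutation. The choice $\pi_\xi=\sum_i|a_i(\xi)|\delta_{w_i(\xi)}$ also allows neurons to split, merge and vanish.

### 2.3 Line Bundles and Gaussian Widths

A continuous complex function on the unit sphere of $\mathbb C^r$ with $F(tv)=t^jF(v)$ for $|t|=1$ is a section of the line bundle $\mathcal O(j)$ over $\mathbb{CP}^{r-1}$. This bundle has Euler class $jy$ in $H^*(\mathbb{CP}^{r-1};\mathbb Z)=\mathbb Z[y]/(y^r)$. Euler classes multiply under direct sums, and a bundle with a nowhere vanishing section has Euler class zero [12].

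Let $(X_g)_{g\in L^2(\mu)}$ be the centred Gaussian process whose covariance is the inner product. The *Gaussian width* $\omega$ of the neurons is the supremum of $\mathbb E\max_{\theta\in\Theta}|X_{g_\theta}|$ over finite sets $\Theta\subseteq\{|\theta|\le R\}$.

## 3 Main Results

**Assumption 3.1 (Activation).** The function $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine.

**Assumption 3.2 (Range of Widths).** The positive integers $s,d,N$ satisfy $d\ge\max\{8,4s\}$ and $N\le\frac d{16}\left(\frac d{2s}\right)^s$.

Assumption 3.2 allows every $N\le d^s$ once $d\ge16(2s)^s$.

**Theorem 3.3 (General Version).** There are isotropic product measures $\mu_d$ on $\mathbb R^d$, with smooth rapidly decreasing densities, for which the following holds. Under Assumptions 3.1 and 3.2, there are a compact manifold $\mathcal X$ and a continuous family $(f_\xi)_{\xi\in\mathcal X}$ in $K_{R_*}$ such that every continuous ridge scheme of width $N$ on $\mathcal X$ satisfies

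$$\sup_{\xi\in\mathcal X}\|f_\xi-A_\xi\|\ \ge\ c_*\min\{1,\sqrt{d/N}\}.$$

The constants $R_*<\infty$ and $c_*>0$ depend only on $\sigma$ and $s$. For the ReLU one may take $R_*=1$ and $c_*=c/s$.

Composing a selection with $\xi\mapsto f_\xi$ shows that $E_N^{\rm c}(\mu_d)$ obeys the same bound whenever $R\ge R_*$. For the ReLU, taking $s=\lceil\log_2(2N)\rceil$ gives the bound $c\sqrt{d/N}/\log N$ for all $d\le N\le2^{d/4-2}$.

The measure $\mu_d$ is designed so that large weights cannot help. For Gaussian inputs, we show that they can help by at most a power of their logarithm.

**Theorem 3.4 (Gaussian Version).** Let $\sigma$ be the ReLU, let $\mu=\mathcal N(0,I_d)$ and $B\ge2$, and let Assumption 3.2 hold. There is a continuous family $(f_\xi)_{\xi\in\mathcal X}$ in $K_1$ with the following property. Every continuous ridge scheme of width $N$ with $\sup_\xi\sum_w\|\psi_{\xi,w}(w\cdot x)\|\le B$ satisfies

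$$\sup_{\xi\in\mathcal X}\|f_\xi-A_\xi\|\ \ge\ c_s(\log B)^{-(2s+5)/4}\min\{1,\sqrt{d/N}\},$$

where $c_s>0$ depends only on $s$.

The next result shows that these bounds are sharp. It also shows that asking for a polynomial Lipschitz constant costs no further width.

**Theorem 3.5 (Stable Selection).** Suppose that $\|g_\theta\|\le1$ for $|\theta|\le R$ and that $\omega<\infty$. For every $N$ there is a Lipschitz map $\Psi:L^2(\mu)\to P_{N,R}$ with

$$\sup_{f\in K_R}\|f-\rho_N\Psi(f)\|\le\frac{C(1+\omega)}{\sqrt N}.$$

If $R<\infty$, its Lipschitz constant is at most $C(1+R)N^C$.

### 3.1 The Exact Price of Continuity

**Corollary 3.6 (Sharp Rates).** Fix $s\ge1$ and let Assumption 3.1 hold. Consider either of the following settings.

1. The radius $R<\infty$ is fixed and large enough in terms of $\sigma$ and $s$, and $\mu$ ranges over isotropic measures. For the ReLU, $R=1$ suffices.
2. The activation is monotone with $|\sigma|\le1$, the radius is $R=\infty$, and $\mu$ ranges over probability measures on the unit ball.

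Then, for all sufficiently large $d$ and all $d\le N\le d^s$,

$$\sup_\mu E_N(\mu)\asymp\frac1{\sqrt N},\qquad\sup_\mu E_N^{\rm c}(\mu)\asymp\sqrt{\frac dN},$$

with constants independent of $d$ and $N$. For the ReLU with $R=1$, we also have $E_N^{\rm c}(\mathcal N(0,I_d))\asymp\sqrt{d/N}$.

**Remark 3.7.** These are worst-case statements about the classes to which (1) applies. For a class and a distribution with bounded $\omega$, Theorem 3.5 retains the order $N^{-1/2}$.

### 3.2 Hypernetworks

**Corollary 3.8 (Output Width of a Hypernetwork).** Let $\sigma$ be the ReLU and let $\mu$ be isotropic. Let $\mathcal X$ be compact, let $\phi:\mathcal X\to\mathbb R^p$ be continuous and injective, and let $\mathcal F$ be dense in $C(\mathbb R^p,\mathbb R^{N(d+2)})$ for uniform convergence on compacts. Every continuous family $(f_\xi)$ in $K_1$ satisfies

$$\inf_{F\in\mathcal F}\ \sup_{\xi\in\mathcal X}\|f_\xi-\rho_N\circ F\circ\phi(\xi)\|\le C\sqrt{d/N}.$$

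For the measure and the family of Theorem 3.3, the left side is at least $(c/s)\min\{1,\sqrt{d/N}\}$.

### 3.3 Gradient Descent from a Fixed Initialization

**Corollary 3.9 (No Initialization Serves Every Target).** In the setting of Theorem 3.3, let $\sigma$ be continuously differentiable. Fix an initialization of width $N$, a number of steps, and the step sizes. There is an $f\in K_{R_*}$ for which gradient descent on $\|f-\rho_N(\cdot)\|^2$ ends with error at least $c_*\min\{1,\sqrt{d/N}\}$. This remains true if the outer weights and biases are afterwards refitted in any way.

The target depends on the initialization. The corollary makes no claim about a fixed target and a random initialization.

## 4 Conclusion

Viewing a shallow network as a readout map turns continuous weight selection into a lifting problem. For widths polynomial in the dimension, we determined the cost of lifting up to constants: it multiplies the width by $d$. Removing the neurons' labels does not lower this cost, and requiring a polynomial Lipschitz constant does not raise it.

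We have not removed the weight bound for Gaussian inputs, nor matched the bounds at superpolynomial widths. We also do not know whether the Lipschitz constant can be made independent of $N$, as in the stable widths of [2].

## Broader Impact

This work is theoretical. It may inform the sizing of models that generate the weights of other models. The selection in Theorem 3.5 is not claimed to be efficiently computable.

## Appendix A Assumptions and the Hard Family

Assumptions 3.1 and 3.2 are in force here and in Sections B.1 and B.2. Put

$$r=\lfloor d/4\rfloor\ge d/8,\qquad m=d-2r\ge d/2,\qquad k=\lceil2N/r\rceil.$$

Then

$$k-N/r\ge k/2,\qquad k\le17\max\{1,N/d\}.\tag{2}$$

Moreover $s<m$ and $2N/r\le(d/2s)^s\le\binom ms$. We may therefore fix a family $\mathcal S$ of $k$ distinct $s$-element subsets of $\{1,\dots,m\}$.

Write points of $\mathbb R^d$ as $x=(x',x'')\in\mathbb R^m\times\mathbb C^r$. The Hermitian product $\langle\cdot,\cdot\rangle$ on $\mathbb C^r$ is linear in its first argument, and $w''\cdot x''=\operatorname{Re}\langle x'',w''\rangle$. Put $Z_S=\sum_{l\in S}x'_l$.

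**The targets.** Let $v=(v_S)_{S\in\mathcal S}$ be a tuple of unit vectors in $\mathbb C^r$. For constants $\alpha,\beta,b$ chosen below, define

$$f_v(x)=\frac1k\sum_{S\in\mathcal S}\frac1{2\pi}\int_0^{2\pi}\sigma\big(\alpha Z_S+\beta\,(e^{it}v_S)\cdot x''+b\big)\,dt.\tag{3}$$

For isotropic $\mu$, the map $\theta\mapsto g_\theta$ is Lipschitz into $L^2(\mu)$. So $f_v$ is continuous in $v$, and it lies in $K_R$ for $R^2=s\alpha^2+\beta^2+b^2$. It is unchanged when any $v_S$ is multiplied by a unit complex number. Thus (3) is a continuous family indexed by

$$\mathcal X=(\mathbb{CP}^{r-1})^k.$$

We use $v$ also for its class in $\mathcal X$.

**The gates.** For $w\in\mathbb R^d$, let

$$\kappa_S(w)=\Big(\min_{l\in S}|w'_l|-\max_{l\notin S}|w'_l|\Big)_+.$$

This is positive exactly when $S$ indexes the $s$ strictly largest entries of $(|w'_l|)_l$. Hence, for each $w$, at most one $\kappa_S(w)$ is positive. Given $v$, we say that $w$ *serves* $S$ if $\kappa_S(w)\langle v_S,w''\rangle\ne0$.

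**The measure.** Take an even non-negative $\chi\in C_c^\infty(\mathbb R)$ with $\int\chi^2=1$. Then $\chi*\chi$ is the characteristic function of the even Schwartz density $|\hat\chi|^2/2\pi$. Rescale this law to have variance one, and call it $\nu$. Its characteristic function $\hat\nu$ is smooth and non-negative, and it vanishes outside $(-\tau/2,\tau/2)$ for an absolute constant $\tau$. Set

$$\mu_d=\nu^{\otimes m}\otimes\mathcal N(0,I_{2r}).$$

The use of a band-limited density to control networks with unrestricted weights is due to Eldan and Shamir [6].

## Appendix B Proofs

### B.1 The Topological Obstruction

The following argument uses the equivariant test-map method, whose version for products of spheres goes back to [7].

**Lemma B.1.** For every continuous ridge scheme of width $N$ on $\mathcal X$, there are $v$ and $\mathcal J\subseteq\mathcal S$ with $|\mathcal J|\ge k/2$ such that no atom of $\pi_v$ serves any $S\in\mathcal J$.

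*Proof.* For $S\in\mathcal S$ and $1\le j\le r-1$, put

$$\zeta_S(w,v)=\frac{\kappa_S(w)\langle v_S,w''\rangle}{1+|w|^2},\qquad F_{S,j}(v)=\int\zeta_S(w,v)^j\,d\pi_v(w).$$

The integrand is a polynomial in $v_S$ whose coefficients are bounded continuous functions of $w$. So $F_{S,j}$ is continuous.

Multiplying each $v_T$ by a unit complex number $t_T$ leaves $\pi_v$ unchanged and multiplies $F_{S,j}$ by $t_S^j$. Hence $(F_{S,j})$ is a section of $\bigoplus_S\bigoplus_{j=1}^{r-1}\operatorname{pr}_S^*\mathcal O(j)$ over $\mathcal X$. The Euler class of this bundle is

$$\prod_{S\in\mathcal S}(r-1)!\,y_S^{r-1},$$

which is non-zero in $H^*(\mathcal X;\mathbb Z)=\mathbb Z[y_S:S\in\mathcal S]/(y_S^r)$. So all the $F_{S,j}$ vanish at some $v$.

Suppose that, at this $v$, a set $S$ is served by at least one atom but by fewer than $r$. Let $z_1,\dots,z_n$ be the distinct non-zero values of $\zeta_S(\cdot,v)$ on the atoms, and let $m_1,\dots,m_n>0$ be the masses they carry. Then $1\le n\le r-1$, and $\sum_im_iz_i^j=0$ for $j=1,\dots,n$. This contradicts the invertibility of the Vandermonde matrix $(z_i^j)$.

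So every served set is served by at least $r$ atoms. Each atom serves at most one set, so at most $N/r$ sets are served. Now apply (2). ∎

### B.2 Proofs of the Lower Bounds

Both proofs use the function

$$\Omega_S(x)=\tfrac12\big(|\langle x'',v_S\rangle|^2-2\big).$$

For every $t$ it equals $\frac12(G^2+\tilde G^2-2)$, where $G=(e^{it}v_S)\cdot x''$ and $\tilde G=(ie^{it}v_S)\cdot x''$ are independent standard Gaussians. In particular $\mathbb E\Omega_S=0$ and $\mathbb E\Omega_S^2=1$.

**Lemma B.2.** In $L^2(\mu_d)$, the functions $H_S=\sqrt2\cos(\tau Z_S)\,\Omega_S$ are orthonormal. If $w$ does not serve $S$, then $H_S$ is orthogonal to every square-integrable function of $w\cdot x$.

*Proof.* Since $\hat\nu$ vanishes at $\pm\tau$ and $\pm2\tau$,

$$\mathbb E[2\cos(\tau Z_S)\cos(\tau Z_T)]=\mathbb E\cos\big(\tau(Z_S-Z_T)\big)+\mathbb E\cos\big(\tau(Z_S+Z_T)\big)=\mathbf 1_{S=T}.$$

Orthonormality follows because $x'$ and $x''$ are independent.

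For the second claim we show that $\mathbb E[H_S\mid w\cdot x]=0$. If $\langle v_S,w''\rangle=0$, this holds because $\Omega_S$ is centred and independent of $(x',w''\cdot x'')$. Otherwise $\kappa_S(w)=0$. For real $t$, the expectation $\mathbb E[e^{itw\cdot x}H_S]$ has the factor

$$\mathbb E\big[e^{itw'\cdot x'}\cos(\tau Z_S)\big]=\frac12\sum_\pm\ \prod_{l\in S}\hat\nu(tw'_l\pm\tau)\prod_{l\notin S}\hat\nu(tw'_l).$$

A non-zero summand requires $|tw'_l|>\tau/2$ for $l\in S$ and $|tw'_l|<\tau/2$ for $l\notin S$. That would give $\kappa_S(w)>0$. So the image of the signed measure $H_S\,d\mu_d$ under $x\mapsto w\cdot x$ has zero Fourier transform, and is therefore zero. ∎

**Proof of Theorem 3.3 (General Version).** Take $\beta=\alpha$ in (3). The neurons in the term of (3) indexed by $T\ne S$ have $\kappa_S=0$, so they are orthogonal to $H_S$. In the term indexed by $S$ we integrate out $\tilde G$. This gives

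$$\mathbb E[f_vH_S]=\frac{c_0}k,\qquad c_0=\frac1{\sqrt2}\,\mathbb E\big[\sigma(\alpha(Z+G)+b)\cos(\tau Z)(G^2-1)\big],$$

where $Z\sim\nu^{*s}$ and $G\sim\mathcal N(0,1)$ are independent.

Take $v$ and $\mathcal J$ from Lemma B.1. By Lemma B.2, $A_v$ is orthogonal to $H_S$ for each $S\in\mathcal J$. Bessel's inequality and (2) yield

$$\|f_v-A_v\|\ge\frac{|c_0|\sqrt{|\mathcal J|}}k\ge\frac{|c_0|}{\sqrt{34}}\min\{1,\sqrt{d/N}\}.\tag{4}$$

It remains to choose $\alpha$ and $b$, depending only on $\sigma$ and $s$, so that $c_0\ne0$. Let $\varrho$ be the even Schwartz function with

$$\hat\varrho(t)=\tfrac12e^{-t^2/2}\big(\hat\nu(t-\tau)^s+\hat\nu(t+\tau)^s\big).$$

We have $\mathbb E[e^{it(Z+G)}\cos(\tau Z)(G^2-1)]=-t^2\hat\varrho(t)$, and therefore

$$\sqrt2\,c_0=\int\sigma(\alpha y+b)\,\varrho''(y)\,dy.$$

As a function of $b$, the right side has distributional Fourier transform $-\alpha^2t^2\hat\varrho(\alpha t)\hat\sigma(t)$. By Assumption 3.1, $\sigma$ is tempered and is not a polynomial. So the support of $\hat\sigma$ contains a point $t_0\ne0$. Take $\alpha=\tau/|t_0|$. Since $\hat\varrho(\pm\tau)\ne0$, the transform is non-zero, and some $b$ gives $c_0\ne0$.

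For the ReLU, take instead $b=0$ and $\alpha=(s+1)^{-1/2}$, so that $R_*=1$. Integration by parts gives

$$\sqrt2\,c_0=\alpha\varrho(0)=\frac\alpha{2\pi}\int e^{-(t+\tau)^2/2}\hat\nu(t)^s\,dt.$$

The integrand is non-negative. Also $\hat\nu(t)\ge1-t^2/2$, so $\hat\nu(t)^s\ge1/2$ for $|t|\le s^{-1/2}$. Hence $c_0\ge c/s$. ∎

**Proof of Theorem 3.4 (Gaussian Version).** Let $h_j$ be the orthonormal Hermite polynomials. Let $q\ge2$ be an even integer, chosen below, and put $n=qs+2$. In (3) take $\alpha=\sqrt{q/n}$, $\beta=\sqrt{2/n}$ and $b=0$, so that $f_v\in K_1$. We now use the orthonormal functions

$$H_S=\Omega_S\prod_{l\in S}h_q(x'_l).$$

For a unit vector $u$ we have $h_n(u\cdot x)=\sum_{|\mathbf j|=n}\sqrt{n!/\mathbf j!}\;u^{\mathbf j}h_{\mathbf j}(x)$ in any orthonormal coordinates. Also $\Omega_S=(h_2(G)+h_2(\tilde G))/\sqrt2$. So if $\psi$ has $n$-th Hermite coefficient $\psi_n$, then

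$$\mathbb E[\psi(u\cdot x)H_S]=\frac{\psi_n}2\sqrt{\frac{n!}{(q!)^s}}\;|\langle v_S,u''\rangle|^2\prod_{l\in S}(u'_l)^q.\tag{5}$$

*The target.* By (5), $\mathbb E[f_vH_S]=c_1/k$, where

$$c_1=\sigma_n\sqrt{P/2},\qquad P=\frac{n!}{(q!)^s\,2!}\Big(\frac qn\Big)^{qs}\Big(\frac2n\Big)^2.$$

Here $P$ is the probability that a multinomial vector with integer mean $(q,\dots,q,2)$ equals its mean. This is its most likely value [3, Section 11.1], and there are at most $(n+1)^s$ values. So $P\ge(n+1)^{-s}$. For even $n$, the ReLU has $|\sigma_n|=(n-3)!!/\sqrt{2\pi\,n!}\ge cn^{-5/4}$. Thus

$$|c_1|\ge c(n+1)^{-(2s+5)/4}.\tag{6}$$

*The approximant.* Take $v$ and $\mathcal J$ from Lemma B.1. An atom $w=0$ contributes a constant, which is orthogonal to every $H_S$. For an atom $w\ne0$, put $u=w/|w|$ and $y_l=(u'_l)^2$.

If $S\in\mathcal J$ and (5) is non-zero, then $\kappa_S(w)=0$. So some $l_0\in S$ and $l_1\notin S$ satisfy $y_{l_0}\le y_{l_1}$, and hence $y_{l_0}+\sum_{l\in S}y_l\le1$. The AM–GM inequality gives $\prod_{l\in S}y_l\le s^{-s}/2$. We also have $\sum_S\prod_{l\in S}y_l\le1/s!$ and $n!/(q!)^s\le n^2s^{qs}$. Therefore

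$$\sum_{S\in\mathcal J}\big|\mathbb E[\psi(u\cdot x)H_S]\big|\le|\psi_n|\,\frac n2\,s^{qs/2}\Big(\frac{s^{-s}}2\Big)^{q/2-1}\frac1{s!}\le\|\psi(u\cdot x)\|\,ne^s2^{-q/2}.$$

*Conclusion.* Let $H=\sum_{S\in\mathcal J}H_S$. Then

$$\|H\|\le\sqrt k,\qquad|\mathbb E[f_vH]|\ge|c_1|/2,\qquad|\mathbb E[A_vH]|\le Bne^s2^{-q/2}.$$

By (6), there is an even $q\le C_s\log B$, depending only on $s$ and $B$, for which the last quantity is at most $|c_1|/4$. For this $q$ we get $\|f_v-A_v\|\ge|c_1|/(4\sqrt k)$. The theorem follows from (2) and (6). ∎

### B.3 Proof of the Upper Bound

We first prove a Lipschitz form of Carathéodory's theorem. The shifted grids in Step 1 are those of Kolmogorov and Ostrand [13]. Step 2 removes degeneracies by a random perturbation, as in smoothed analysis [17].

**Lemma B.3 (Lipschitz Carathéodory).** Let $U$ be a finite set of Euclidean vectors of norm at most $R_0$. Let $z$ map $U$ into the unit ball of $\mathbb R^p$, and put $Q=\operatorname{conv}z(U)$. There are maps

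$$a_j:Q\to[0,1],\qquad u_j:Q\to\{tu:0\le t\le1,\ u\in U\},\qquad j=1,\dots,8p,$$

with Lipschitz constants at most $Cp^C$ and $CR_0p^C$ respectively, such that for every $y\in Q$:

1. $\sum_ja_j(y)\le1$, and $u_j(y)\in U$ whenever $a_j(y)>0$;
2. $\big|y-\sum_{j:\,a_j(y)>0}a_j(y)\,z(u_j(y))\big|\le3/p$.

*Proof.* **Step 1: quadratically many candidates.** Put $h=p^{-2}$ and $L=(4p+4)/h$. For $\iota=0,\dots,p$, let

$$\delta_\iota(y)=\min_{l\le p}\operatorname{dist}\Big(y_l,\ h\mathbb Z+\frac{\iota h}{p+1}\Big).$$

Each of the $p$ coordinates is at distance less than $2/L$ from at most one of these $p+1$ lattices. So every $y$ has some $\iota$ with $\delta_\iota(y)\ge2/L$.

The set $\{\delta_\iota>0\}$ is a disjoint union of open cubes of side $h$. In each cube $\square$ that meets $Q$, pick a point of $Q$. By Carathéodory's theorem, it is a convex combination of $z(u_{\square,0}),\dots,z(u_{\square,p})$ for some $u_{\square,l}\in U$. For $i=(\iota,l)$ and $y\in\square\cap Q$, define

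$$t_i(y)=\min\{1,L\delta_\iota(y)\}\,u_{\square,l},\qquad\beta_i(y)=\min\{1,(L\delta_\iota(y)-1)_+\},\qquad z_i(y)=\beta_i(y)\,z(u_{\square,l}).$$

Set all three to zero where $\delta_\iota=0$. Number the indices $i$ from $1$ to $M=(p+1)^2$.

Points $y,\tilde y$ in different cubes satisfy $\delta_\iota(y)+\delta_\iota(\tilde y)\le|y-\tilde y|$. It follows that $\beta_i$ and $z_i$ are $L$-Lipschitz, and that $t_i$ is $R_0L$-Lipschitz. If $\beta_i>0$, then $t_i\in U$ and $z_i=\beta_iz(t_i)$. Using an $\iota$ with $\delta_\iota(y)\ge2/L$, we obtain

$$\operatorname{dist}\big(y,\operatorname{conv}\{z_i(y)\}_{i\le M}\big)\le h\sqrt p\le1/p.\tag{7}$$

**Step 2: only linearly many candidates are active.** Put $\eta=(10p^2ML)^{-2}$. Draw costs $\gamma_1,\dots,\gamma_M$ independently and uniformly from $[0,p^{-2}]$. Let $\lambda(y)$ be the unique minimizer, over probability vectors in $\mathbb R^M$, of

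$$J_y(\lambda)=\tfrac12\Big|\sum_i\lambda_iz_i(y)-y\Big|^2+\sum_i\gamma_i\lambda_i+\tfrac\eta2|\lambda|^2.$$

By (7) the minimum is at most $2p^{-2}$. So the residual $e=\sum_i\lambda_i(y)z_i(y)-y$ satisfies $|e|\le2/p$.

Each partial derivative of $J_y$ is $4L$-Lipschitz in $y$. Strong convexity and the optimality conditions at $y$ and $\tilde y$ therefore give

$$\eta|\lambda(y)-\lambda(\tilde y)|\le|\nabla J_y(\lambda(\tilde y))-\nabla J_{\tilde y}(\lambda(\tilde y))|\le4L\sqrt M\,|y-\tilde y|.$$

The optimality conditions also provide an $\ell\in[-4,4]$ such that

$$z_i(y)\cdot e+\gamma_i+\eta\lambda_i(y)=\ell\qquad\text{whenever }\lambda_i(y)>0.$$

Take an $(\eta/L)$-net of $Q$, an $\eta$-net of the ball of radius $2$ in $\mathbb R^p$, and an $\eta$-net of $[-4,4]$. Their product can be chosen with at most $(9L/\eta)^{2p+1}\le\eta^{-3(2p+1)/2}$ points. For each $y$, some point $(\bar y,\bar e,\bar\ell)$ of this product satisfies

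$$|\gamma_i+z_i(\bar y)\cdot\bar e-\bar\ell|\le5\eta\tag{8}$$

for every $i$ with $\lambda_i(y)>0$.

For a fixed net point, the events (8) are independent across $i$, and each has probability at most $10\eta p^2$. So the probability that at least $6p+3$ of them occur is at most

$$(10\eta p^2M)^{6p+3}<\eta^{3(2p+1)/2}.$$

By the union bound, we can fix costs for which $\lambda(y)$ has at most $6p+2\le8p$ non-zero entries for every $y\in Q$.

**Step 3: packing the active candidates.** Put $b_i=\lambda_i\beta_i$. Then $\sum_i\lambda_iz_i=\sum_{i:\,b_i>0}b_iz(t_i)$, and at most $8p$ of the $b_i$ are positive. Let

$$\varsigma=\frac1{pM(M+8p)},\qquad I_i=[(M-i)\varsigma,\ (M-i+1)\varsigma],\qquad n_i(t)=\#\{l\le i:b_l>t\}.$$

For $1\le j\le8p$, define

$$W_{ij}=\varsigma^{-1}\operatorname{Leb}\{t\in I_i:\ b_i>t,\ n_i(t)=j\}.$$

These numbers have three properties.

- *For each $j$, at most one $W_{ij}$ is positive.* Indeed, let $i<i'$, $t\in I_i$ and $t'\in I_{i'}$. Then $t'\le t$, so $b_{i'}>t'$ implies $n_{i'}(t')>n_i(t)$.
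- *We have $\sum_jW_{ij}\le1$, with equality if $b_i\ge M\varsigma$.* This holds because $b_i>t\ge0$ implies $1\le n_i(t)\le8p$.
- *Each $W_{ij}$ is $\varsigma^{-1}$-Lipschitz in $(b_l)$ for the $\ell^1$-norm.* Changing $(b_l)$ to $(\tilde b_l)$ affects only those $t$ that lie between some $b_l$ and $\tilde b_l$.

Now set

$$a_j=\sum_ib_i\,(W_{ij}-\varsigma)_+,\qquad u_j=\sum_i\min\{1,W_{ij}/\varsigma\}\,t_i.$$

Each sum has at most one non-zero term. If $a_j>0$, then $u_j=t_i\in U$ for the corresponding $i$. Also $\sum_ja_j\le\sum_ib_i\le1$, so (1) of the lemma holds.

By the second property, the weight $b_i-\sum_jb_i(W_{ij}-\varsigma)_+$ lost by candidate $i$ lies in $[0,(M+8p)\varsigma]$. The total loss is thus at most $1/p$. Together with $|e|\le2/p$, this gives (2) of the lemma. The Lipschitz bounds follow because $L$, $M$, $\eta^{-1}$ and $\varsigma^{-1}$ are polynomial in $p$. ∎

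**Proof of Theorem 3.5 (Stable Selection).** We build the feature map from a random projection and a Lipschitz extension, following [2]. For $N<8$ the zero network suffices. Otherwise put $p=\lfloor N/8\rfloor$ and $\epsilon=C_0(1+\omega)/\sqrt p$, where $C_0$ is a large absolute constant. We may assume $\epsilon\le1$, since otherwise the zero network again suffices.

Since $\omega<\infty$, Sudakov's inequality [19] shows that the set of neurons is totally bounded. Choose a finite set $\Theta$ of parameters whose neurons form an $\epsilon$-net, and put $K^0=\operatorname{conv}\{\pm g_\theta:\theta\in\Theta\}$. Every point of $K_R$ is within $\epsilon$ of $K^0$.

The matrix deviation inequality [19, Theorem 9.1.1] states that a standard Gaussian matrix $\Gamma$ with $p$ rows satisfies

$$\mathbb E\sup_{g\in T}\big||\Gamma g|-\sqrt p\,\|g\|\big|\le C\,\mathbb E\sup_{g\in T}|X_g|$$

for every subset $T$ of a finite-dimensional Hilbert space. Apply it to $T=K^0-K^0=2K^0$. We obtain a linear map $\Lambda:\operatorname{span}K^0\to\mathbb R^p$ with

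$$\big||\Lambda g-\Lambda\tilde g|-\|g-\tilde g\|\big|\le\epsilon\qquad(g,\tilde g\in K^0).\tag{9}$$

Let $Y$ be a maximal $\epsilon$-separated subset of $K^0$. By (9), $\Lambda$ is $2$-Lipschitz on $Y$. Extend $\Lambda|_Y$ by Kirszbraun's theorem, and then project onto the convex set $\Lambda K^0$. This gives a $2$-Lipschitz map $\phi:L^2(\mu)\to\Lambda K^0$ that agrees with $\Lambda$ on $Y$.

Each $f\in K_R$ is within $2\epsilon$ of some $\tilde g\in Y$, and then $|\phi(f)-\Lambda\tilde g|\le4\epsilon$. So (9) implies

$$\|f-g\|\le7\epsilon+|\phi(f)-\Lambda g|\qquad(f\in K_R,\ g\in K^0).\tag{10}$$

Apply Lemma B.3 to $U=\{\pm1\}\times\Theta$ and $z(\pm1,\theta)=\pm\frac12\Lambda g_\theta$. By (9), $z$ takes values in the unit ball. Write $u_j=(o_j,\theta_j)$ and define

$$\Psi(f)=\big(a_j(y)\,o_j(y),\ \theta_j(y)\big)_{j\le8p},\qquad y=\tfrac12\phi(f),$$

padded with zeros to width $N$. This map takes values in $P_{N,R}$ and has the stated Lipschitz bound. The function $g=\rho_N\Psi(f)$ lies in $K^0$ and satisfies $|\phi(f)-\Lambda g|\le6/p$. By (10), the error is at most $7\epsilon+6/p$. ∎

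### B.4 Proofs of the Corollaries

**Proof of Corollary 3.6 (Sharp Rates).** *Upper bounds.* In the first setting, $\|g_\theta-g_{\tilde\theta}\|\le\operatorname{Lip}(\sigma)|\theta-\tilde\theta|$. So the neurons are bounded independently of $d$, and the Sudakov–Fernique inequality [19] gives

$$\omega\le|\sigma(0)|+2R\operatorname{Lip}(\sigma)\sqrt{d+1}.$$

In the second setting, the neurons form a uniformly bounded VC-subgraph class of index $O(d)$. Their covering numbers at scale $t\le1$ are therefore at most $(C/t)^{Cd}$ [18, Section 2.6], and Dudley's inequality gives $\omega\le C\sqrt d$. In both settings, apply (1) and Theorem 3.5, after dividing $\sigma$ by a constant if necessary.

*Lower bounds in the first setting.* Use Appendix A with $s+1$ in place of $s$. Theorem 3.3 bounds $E_N^{\rm c}(\mu_d)$. To bound $E_N(\mu_d)$, take instead $k=2N$, which is at most $\binom m{s+1}$ for large $d$, and fix any $v$. Any $N$ neurons serve at most $N$ sets. So the first inequality in (4) gives an error of at least $|c_0|/(2\sqrt N)$. The Gaussian lower bound is Theorem 3.4 with $B=2$.

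*Lower bounds in the second setting.* The targets (3) and all networks with parameters in $P_{N,\infty}$ are bounded by $1$ on $\mathbb R^d$. Let $\mu^T$ be $\mu_d$ conditioned on $|x|\le T$. The targets form a continuous family in the variation class of $\mu^T$. For any such target $f$ and network $g$,

$$\|f-g\|_{L^2(\mu^T)}^2\ge\|f-g\|_{L^2(\mu_d)}^2-4\mu_d(|x|>T).$$

For large $T$, both lower bounds therefore hold for $\mu^T$ with half the constants. Since $R=\infty$, rescaling $x$ by $1/T$ changes neither $E_N$ nor $E_N^{\rm c}$. ∎

**Proof of Corollary 3.8 (Output Width of a Hypernetwork).** As above, $\omega\le C\sqrt d$. With $\Psi$ from Theorem 3.5, the map $\xi\mapsto\Psi(f_\xi)$ is continuous. Since $\phi$ is continuous and injective, this map is a uniform limit of maps $F\circ\phi$ with $F\in\mathcal F$, by [11, Theorem 3.3] with the identity readout. The upper bound follows because $\rho_N$ is uniformly continuous on bounded sets. Every $F\circ\phi$ defines a continuous ridge scheme, so Theorem 3.3 gives the lower bound. ∎

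**Proof of Corollary 3.9 (No Initialization Serves Every Target).** By dominated convergence, $\rho_N$ is continuously differentiable as a map into $L^2(\mu_d)$. So the gradient of the loss is jointly continuous in the parameters and the target. By induction, every iterate is continuous in the target. The inner weights of the last iterate define a continuous ridge scheme for the family $(f_\xi)$, whatever outer weights and biases are used. Apply Theorem 3.3. ∎
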